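# The Optimal Length of Iterated Elimination of Weakly Dominated Strategies in Well-Founded Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Apt and Simon proved that every SPE-invariant well-founded game can be reduced to a trivial game by a transfinite iterated elimination of weakly dominated strategies. We determine how many rounds this takes in the worst case when the order of elimination is chosen optimally. For SPE-invariant games the answer is the rank of the game tree.

Our main result gives the exact answer for strictly competitive well-founded games with a subgame perfect equilibrium, for each set of payoffs, each value and each bound on the rank. It is an explicit ordinal, and the lower bound holds for every order of elimination. In particular, a set of payoffs admits a bound independent of the game tree iff it has no subset ordered like the integers.

We also show that well-foundedness can be relaxed but not dropped. A strictly competitive game with infinite plays and a subgame perfect equilibrium can be reduced to a trivial game if it has finitely many outcomes and its payoff function is of Baire class one. This fails if either of the last two assumptions is omitted.

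## 1 Introduction

We study the number of rounds of iterated elimination of weakly dominated strategies (IEWDS) needed to solve an infinite extensive game with perfect information, that is, to reduce it to a game with one outcome.

For finite games a sharp bound is due to Ewerhart [6]. A strictly competitive game with $n$ outcomes is solved by $n-1$ rounds of maximal elimination, however large its tree, and a variant of the centipede game shows that $n-1$ cannot be lowered.

Apt and Simon [2] considered well-founded games, in which all plays are finite, and proved two results. The first concerns SPE-invariant games: those that have a subgame perfect equilibrium and in each subgame of which all such equilibria have the same outcome. These games can be solved by a transfinite IEWDS that retains all subgame perfect equilibria. The second extends Ewerhart's bound to a class of well-founded games with finitely many outcomes.

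The first result comes with no optimal bound on the number of rounds, and the second says nothing about games with infinitely many outcomes. The following examples indicate what makes an elimination long, and why this is not immediate to prove.

**Example 1.** Consider a zero-sum centipede game in which players 1, 2, 1, 2 successively may stop, with the payoffs $0,-1,1,-2$ for player 1. If nobody stops he gets $2$. Continuing is always a mistake, but except at the last node it is rewarded if the opponent continues as well. So the mistakes have to be removed one at a time, which takes four rounds. Note that the payoffs move away from the value $0$ in both directions. □

**Example 2.** In a zero-sum game player 1 selects $A$ or $B$. Player 2 then decides whether to pay him $0$ or $1$ after $A$, and $0$ or $2$ after $B$. Strategy $A$ is not weakly dominated. Now remove only the strategy of player 2 that pays $1$ after $A$ and $0$ after $B$. Then $B$ weakly dominates $A$, although every play can still occur. So a lower bound for all orders of elimination cannot be obtained just by tracking the surviving plays. □

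To state our main result, take a set $X\subseteq\mathbb R$ of payoffs for player 1 and $v\in X$. Let $a$ be the order type of $\{x\in X\mid x<v\}$ in the increasing order, and $b$ the order type of $\{x\in X\mid x>v\}$ in the decreasing order. If the order in question is not a well-order we use the symbol $\infty$, which exceeds all ordinals. Put

$$
\mu(X,v):=\begin{cases}
\infty & \text{if } a=b=\infty,\\
2a & \text{if } a=b<\infty,\\
2\min(a,b)+1 & \text{if } a\neq b.
\end{cases}
$$

Here $2a$ is the ordinal product, so $2(\lambda+n)=\lambda+2n$ for a limit ordinal $\lambda$ and finite $n$.

Consider the well-founded zero-sum games that have a subgame perfect equilibrium, payoffs in $X$, value $v$ and rank at most $\rho$. We prove that in the worst case they need **exactly $\min(\rho,\mu(X,v))$ rounds** (Theorem 13). For instance, with payoffs in $\mathbb N$, $2v+1$ rounds always suffice, while with payoffs in $\mathbb Z$ no ordinal does. We also show that the rank is the optimal bound in the first result of [2] (Theorem 9).

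The lower bounds hold for all orders of elimination, including those that remove equilibria. The upper bounds are attained by specific orders that retain all subgame perfect equilibria. So we do not address the question, raised in [2], about the maximal elimination.

In Section 6 we admit infinite plays and consider zero-sum games with a subgame perfect equilibrium. The first result of [2] remains true for those with finitely many outcomes and a payoff function of Baire class one, though already for four outcomes no finite bound on the number of rounds exists. Without the topological assumption it fails for three outcomes. With infinitely many outcomes it fails even if all infinite plays have the same payoff.

Several ingredients come from earlier work. The idea that an extreme outcome disappears in two rounds is Ewerhart's [6], and our lower bound games are transfinite counterparts of his centipede example. Game trees indexed by ordinals appear in [1]. The elimination criterion of Section 5 is one part of the characterization of dominated strategies by Brenguier, Pérez, Raskin and Sankur [5, Lemma 12], who build on Berwanger's study [4] of iterated admissibility in infinite games with two payoffs. Further difficulties caused by a third payoff are studied in [3]. Østerdal [8] compared different orders of elimination in finite games. The need for transfinite iterations in infinite strategic games goes back to Lipman [7].

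## 2 Preliminaries

### 2.1 Extensive games

An ***extensive game*** $G$ consists of finitely many players, a rooted tree $T$ in which each non-leaf node belongs to one player, and for each player $i$ a real-valued payoff function $p_i$ on the plays. A ***play*** is a maximal path from the root, finite or infinite. Its ***outcome*** is the vector of its payoffs. We write $T^u$ and $G^u$ for the subtree and the subgame rooted at a node $u$.

The game is ***well-founded*** if all its plays are finite. In that case $\mathit{rank}(u)$ is the least ordinal greater than the ranks of all children of $u$, and $\mathit{rank}(G)$ is the rank of the root.

A ***strategy*** of player $i$ selects a child at each of his nodes. It ***allows*** a play if it selects all moves of player $i$ on this play. It allows a node if it selects all his moves on the path leading to this node. A joint strategy $s$ determines a play, whose payoffs we denote by $p_i(s)$. This play passes through $u$ iff each $s_i$ allows $u$. The index $-i$ refers to the opponent or opponents of $i$.

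A joint strategy is a ***subgame perfect equilibrium*** (SPE) if it induces a Nash equilibrium in each $G^u$. Following [2], $G$ is ***SPE-invariant*** if it has an SPE and for each $u$ all SPEs of $G^u$ have the same outcome. We denote the payoff of player $i$ in this outcome by $\mathit{val}_i(u)$. Since a deviation from an SPE is not profitable,

$$
\mathit{val}_i(w)\le \mathit{val}_i(u)\quad\text{if $w$ is a child of a node $u$ of player $i$.}\tag{1}
$$

### 2.2 Elimination sequences

A ***restriction*** $H$ of $G$ consists of a set $H_i$ of strategies for each player $i$. The plays and outcomes of $H$ are those of its joint strategies. We call $H$ ***trivial*** if it has exactly one outcome. The restriction consisting of all strategies is $\Gamma(G)$.

A strategy $s_i$ is ***weakly dominated in*** $H$ by $t_i\in H_i$ if $p_i(t_i,s_{-i})\ge p_i(s_i,s_{-i})$ for all $s_{-i}\in H_{-i}$, with at least one strict inequality. It is convenient not to require here that $s_i\in H_i$.

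An ***elimination sequence*** is a sequence of restrictions $H^\gamma$, indexed by ordinals, such that

- $H^0=\Gamma(G)$,
- $H^{\gamma+1}$ results from $H^\gamma$ by removing some, possibly none, of the strategies weakly dominated in $H^\gamma$,
- at limit ordinals one takes intersections.

We say that $G$ is ***solvable in $\alpha$ rounds*** if $H^\alpha$ is trivial for some elimination sequence. It is ***faithfully*** solvable in $\alpha$ rounds if moreover $H^\alpha$ contains all SPEs of $G$.

**Note 3.**

(i) If $(H^\gamma)$ is an elimination sequence and $s_i$ is not weakly dominated in any $H^\delta$ with $\delta<\gamma$, then $s_i\in H_i^\gamma$.

(ii) If $t_i$ weakly dominates $s_i$ in $H$, then they differ at a node that is allowed by $s_i$, by $t_i$ and by some $s_{-i}\in H_{-i}$.

Item (i) is immediate. For (ii) take $s_{-i}$ that yields a strict inequality, and the node at which the two resulting plays split.

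## 3 Preliminary lemmas

In this section we introduce the games used for the lower bounds. A ***spiral*** is a well-founded tree $W$ in which each node $u$, leaves included, belongs to player 1 or player 2 and carries a real label $z(u)$. Writing $z_1:=z$ and $z_2:=-z$, we require the following.

- **(S1)** A node and its child belong to different players.
- **(S2)** Each node of player 2 has at most one child.
- **(S3)** If $w$ belongs to player $i$, then $z_i(w)>z_i(u)$ for each proper ancestor $u$ of $w$.

A spiral determines a zero-sum game $G(W)$. At a non-leaf node $u$ its owner either *continues* to a child of $u$ in $W$, or *stops*, which yields the outcome $(z_1(u),z_2(u))$. A leaf $u$ of $W$ also has the outcome $(z_1(u),z_2(u))$, and we say that each strategy of its owner stops there. The rank of $G(W)$ equals that of $W$. Example 1 is such a game. In this section 'node' and 'child' refer to $W$.

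By (S1) and (S3),

$$
z_i(w)<z_i(u)\quad\text{if $w$ is a child of a node $u$ of player $i$.}\tag{2}
$$

So against an opponent who always stops, stopping is the only best move. Induction on the rank yields the following.

**Note 4.** In each subgame of $G(W)$ the unique SPE is to stop everywhere. In particular, $G(W)$ is SPE-invariant.

For a node $w$ let $\sigma^w$ be the following strategy of the player who does *not* own $w$: continue along the path to $w$, and stop at all other nodes. We show that these strategies survive for a long time in every elimination sequence. Condition (S2) is what allows us to cope with the phenomenon of Example 2. Because of it the two players are treated differently.

**Lemma 5.** *Let $y$ be a node of player 2 with the child $x$. If $\sigma^x\in H_2$, then $\sigma^y$ is not weakly dominated in $H$.*

**Proof.** Suppose that $t$ weakly dominates $\sigma^y$ in $H$. Then $p_1(t,\sigma^x)\ge p_1(\sigma^y,\sigma^x)=z(x)$.

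The play of $(t,\sigma^x)$ stops at $x$, at a proper ancestor of $x$, or at a child of a node of player 1 on the path to $x$ (including $x$). By (S3) and (2), in the last two cases the payoff of player 1 is smaller than $z(x)$. So $t$ allows $x$ and stops there.

By (S2) player 2 can leave the path to $x$ only by stopping. Hence $t$ and $\sigma^y$ yield the same play against each strategy of player 2, which is a contradiction. □

Call a restriction $H$ ***stop-closed*** if the following holds for each node $x$ of player 1 other than the root: if some strategy in $H_1$ allows $x$, then some strategy in $H_1$ allows $x$ and stops at $x$.

**Lemma 6.** *Let $H$ be stop-closed and let $w$ be a node of player 1. If some $s\in H_1$ allows a child of $w$, then $\sigma^w$ is not weakly dominated in $H$.*

**Proof.** Let $w'$ be this child and suppose that $t$ weakly dominates $\sigma^w$ in $H$. We have $p_2(s,\sigma^w)=z_2(w')$. If $t$ does not allow $w$, then by (S2) the play of $(s,t)$ stops at a proper ancestor of $w$, and by (S3) player 2 gets less than $z_2(w')$. So $t$ allows $w$.

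By Note 3(ii), $t$ and $\sigma^w$ differ at a node $y$ of player 2 allowed by both of them and by some $s'\in H_1$. Since both allow $w$, the node $y$ is not an ancestor of $w$. So $\sigma^w$ stops at $y$, while $t$ continues to its child $x$.

The strategy $s'$ allows $x$, so some $s''\in H_1$ allows $x$ and stops there. By (2),

$$p_2(s'',t)=z_2(x)<z_2(y)=p_2(s'',\sigma^w),$$

which is a contradiction. □

**Lemma 7.** *In every elimination sequence of $G(W)$ all restrictions $H^\gamma$ are stop-closed.*

**Proof.** We use induction on $\gamma$. Suppose that $s\in H_1^\gamma$ allows a node $x$ of player 1 with the parent $y$. If $s$ stops at $x$ we are done, so assume that $s$ allows a child of $x$.

For each $\delta<\gamma$ we have $s\in H_1^\delta$, and $H^\delta$ is stop-closed. By Lemma 6, $\sigma^x$ is not weakly dominated in any of these restrictions, so by Note 3(i) it belongs to all of them. By Lemma 5, $\sigma^y$ is not weakly dominated in any of them either. Hence $\sigma^y\in H_1^\gamma$, and this strategy allows $x$ and stops there. □

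**Lemma 8.** *In every elimination sequence of $G(W)$ and for all $\gamma<\mathit{rank}(W)$, the restriction $H^\gamma$ has at least two outcomes.*

**Proof.** We first show by induction on $\gamma$ that $\sigma^w$ belongs to $H^\gamma$ whenever $\gamma\le \mathit{rank}(w)$. Take $\delta<\gamma$. Then $w$ has a child $w'$ of rank at least $\delta$, and $\sigma^{w'}$ belongs to $H^\delta$ by the induction hypothesis.

*Case 1.* $w$ belongs to player 2. Then $\sigma^w$ is not weakly dominated in $H^\delta$ by Lemma 5.

*Case 2.* $w$ belongs to player 1. Since $\sigma^{w'}$ allows $w'$, the same holds by Lemmas 6 and 7.

So the claim follows by Note 3(i).

Now let $\gamma<\mathit{rank}(W)$, let $r$ be the root and $i$ its owner. The strategy $\sigma^r$ of player $-i$ stops everywhere and belongs to $H^\delta$ for all $\delta\le\gamma$. Let $e_i$ be the strategy of player $i$ that stops everywhere. A strategy that weakly dominates $e_i$ has to continue at $r$, but then by (2) it does worse against $\sigma^r$. So $e_i\in H_i^\gamma$.

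Finally, $r$ has a child $w$ of rank at least $\gamma$, so $\sigma^w\in H_i^\gamma$. Against $\sigma^r$ the strategies $e_i$ and $\sigma^w$ yield the different payoffs $z_i(r)$ and $z_i(w)$. □

It remains to find suitable trees. An ordinal is *even* if it is of the form $2\xi$ and *odd* if it is of the form $2\xi+1$. So limit ordinals are even. For an ordinal $\alpha$ we define a tree $W_\alpha$ in which each node has an ordinal *index*.

- The root has index $\alpha$.
- A node of index $0$ is a leaf.
- A node of index $\beta+1$ has one child, of index $\beta$.
- A node of limit index $\lambda$ has one child of index $\beta$ for each odd $\beta<\lambda$.

Nodes of even index belong to player 1 and the others to player 2. The indices decrease along each path, so $W_\alpha$ is well-founded. It satisfies (S1) and (S2), and by induction the rank of each node equals its index.

## 4 SPE-invariant games

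We can now determine the optimal form of Theorem 11 of [2]. The elimination constructed there treats the direct subgames one after another. For the upper bound we treat them simultaneously.

**Theorem 9.**

(i) *Every SPE-invariant well-founded game $G$ is faithfully solvable in $\mathit{rank}(G)$ rounds.*

(ii) *For every ordinal $\alpha$ there is an SPE-invariant well-founded zero-sum game of rank $\alpha$ with integer payoffs that is not solvable in fewer than $\alpha$ rounds.*

**Proof.** (i) Fix an SPE $e$ and let $e(u)$ be the child it selects at $u$. Call an edge $(u,w)$, where $u$ belongs to player $i$, a *mistake* if $\mathit{val}_i(w)<\mathit{val}_i(u)$. Its *level* is $\max(\mathit{rank}(w),\mathit{rank}(e(u)))$, which is smaller than $\mathit{rank}(u)$. A strategy of player $i$ *makes* this mistake if it allows $w$.

If $(u,w)$ is not a mistake, then $\mathit{val}_i(w)=\mathit{val}_i(u)$ by (1). So redirecting $e$ to $w$ at $u$ yields an SPE of $G^u$, and by SPE-invariance $\mathit{val}_j(w)=\mathit{val}_j(u)$ for all players $j$.

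Let $H^\gamma$ consist of the strategies that make no mistake of level smaller than $\gamma$. Then $H^0=\Gamma(G)$, limit stages are intersections, and each $H^\gamma$ contains all SPEs. A play of $H^\gamma$ through a node $x$ of rank at most $\gamma$ contains no mistake after $x$, so it gives each player $j$ the payoff $\mathit{val}_j(x)$. In particular $H^{\mathit{rank}(G)}$ is trivial.

It remains to show that each $s_i\in H_i^\gamma\setminus H_i^{\gamma+1}$ is weakly dominated in $H^\gamma$. Such a strategy makes a mistake $(u,w)$ of level $\gamma$. Let $t_i$ agree with $e_i$ on $T^u$ and with $s_i$ elsewhere. Each mistake made by $t_i$ is made by $s_i$, so $t_i\in H_i^\gamma$.

Take $s_{-i}\in H_{-i}^\gamma$. If the play of $(s_i,s_{-i})$ avoids $u$, then $t_i$ yields the same play. Otherwise $s_i$ yields $\mathit{val}_i(w)$, while $t_i$ yields the larger payoff $\mathit{val}_i(e(u))=\mathit{val}_i(u)$. The latter case does occur: let the opponents follow the path to $u$ and use $e$ elsewhere. Their mistakes lie on this path, so have level at least $\mathit{rank}(u)>\gamma$.

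(ii) Label a node of $W_\alpha$ at depth $d$ by $d$ if it belongs to player 1, and by $-d$ otherwise. Then (S3) holds, and the claim follows by Note 4 and Lemma 8. □

The infinite centipede game of [2, Example 12] has rank $\omega$. So it can be solved in $\omega$ rounds, although the sequence constructed for it in [2] is longer.

## 5 Strictly competitive extensive games

A two-player game is ***strictly competitive*** if the players rank the plays in opposite ways. Replacing $p_2$ by $-p_1$ then affects neither weak dominance, nor equilibria, nor triviality. So from now on we consider zero-sum games. By *the payoff* of a play we mean $p:=p_1$.

All Nash equilibria of a zero-sum game have the same outcome, so a zero-sum game with an SPE is SPE-invariant. We write $\mathit{val}:=\mathit{val}_1$, and call $\mathit{val}$ of the root the ***value*** of the game. If $e$ is an SPE, then $e_{-i}$ is a best response to $e_i$ in each subgame. Hence

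$$
\text{a play through $u$ that follows $e_i$ from $u$ on gives player $i$ at least } \mathit{val}_i(u).\tag{3}
$$

### 5.1 Preliminary results

In this subsection $G$ is a zero-sum game with an SPE. It need not be well-founded.

Given a restriction $H$, a strategy $s_i$ and a node $u$, consider the plays of $(s_i,s_{-i})$, with $s_{-i}\in H_{-i}$, that pass through $u$. We say that $s_i$ ***has hope at $u$*** in $H$ if one of them gives player $i$ more than $\mathit{val}_i(u)$. It ***fails at $u$*** in $H$ if it has no hope at $u$ and one of them gives player $i$ less than $\mathit{val}_i(u)$.

Put $K^0:=\Gamma(G)$. Obtain $K^{\gamma+1}$ from $K^\gamma$ by removing all strategies that fail at some node in $K^\gamma$, and take intersections at limit ordinals.

**Lemma 10.** *$(K^\gamma)$ is an elimination sequence, and each $K^\gamma$ contains all SPEs of $G$.*

**Proof.** By (3) a strategy that is part of an SPE never fails. This proves the second claim.

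Suppose that $s_i\in K_i^\gamma$ fails in $K^\gamma$ at $u$, where $u$ is chosen so that $s_i$ fails at no proper ancestor of $u$. Fix an SPE $e$, and let $t_i$ agree with $e_i$ on $T^u$ and with $s_i$ elsewhere.

The plays that avoid $u$ are the same for $s_i$ and $t_i$. In the plays through $u$ against $K_{-i}^\gamma$, the strategy $s_i$ yields at most $\mathit{val}_i(u)$, and by (3) $t_i$ yields at least $\mathit{val}_i(u)$. So $t_i$ is at least as good as $s_i$ against $K_{-i}^\gamma$. Further, for some $s_{-i}^*\in K_{-i}^\gamma$ both plays pass through $u$ and $p_i(t_i,s_{-i}^*)>p_i(s_i,s_{-i}^*)$.

It remains to prove that $t_i\in K_i^\gamma$. We take $\delta<\gamma$ and a node $x$, and show that $t_i$ does not fail at $x$ in $K^\delta$.

*Case 1.* $x$ lies in $T^u$. Then the claim holds by (3).

*Case 2.* $x$ is neither in $T^u$ nor an ancestor of $u$. Then $s_i$ and $t_i$ yield the same plays through $x$, and $s_i$ does not fail in $K^\delta$ since $s_i\in K_i^{\delta+1}$.

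*Case 3.* $x$ is a proper ancestor of $u$. Then $s_i$ does not fail at $x$ in $K^\gamma$. So either $s_i$ has hope at $x$ in $K^\gamma$, or $p_i(s_i,s_{-i}^*)\ge \mathit{val}_i(x)$. In both cases the above comparison shows that $t_i$ has hope at $x$ in $K^\gamma$, and hence also in $K^\delta$. □

The only other property of this sequence that we need follows directly from its definition.

**Note 11.** Suppose that a play $\pi$ of $K^{\gamma+1}$ passes through $u$ and gives player $i$ less than $\mathit{val}_i(u)$. Then some play $\pi'$ of $K^\gamma$ passes through $u$ and gives him more than $\mathit{val}_i(u)$. If $u$ belongs to player $i$, then $\pi'$ can be chosen to pass through the same child of $u$ as $\pi$.

Indeed, the strategy of player $i$ that yields $\pi$ was not removed, so it has hope at $u$ in $K^\gamma$.

### 5.2 The exact bound on IEWDS

Fix $X\subseteq\mathbb R$ and $v\in X$, and let $a$, $b$ and $\mu(X,v)$ be as in the introduction.

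**Lemma 12.** *Let $G$ be a well-founded zero-sum game with an SPE, payoffs in $X$ and value $v$. Suppose that $a<\infty$. Then no play of $K^{2a}$ has a payoff below $v$, and $K^{2a+1}$ is trivial.*

**Proof.** Let $(x_\xi)_{\xi\le a}$ be the increasing enumeration of $\{x\in X\mid x\le v\}$. We prove the following statements, for all nodes $u$, by induction on $\xi\le a$.

- $A(\xi)$: if a play $\pi$ of $K^{2\xi}$ passes through $u$ and $p(\pi)<\mathit{val}(u)$, then $p(\pi)\ge x_\xi$.
- $B(\xi)$: if a play $\pi$ of $K^{2\xi+1}$ passes through $u$ and $\mathit{val}(u)\le x_\xi$, then $p(\pi)=\mathit{val}(u)$.

Suppose that $A(\xi)$ is false, so that for some such play $p(\pi)=x_\eta<\mathit{val}(u)$ with $\eta<\xi$. The play $\pi$ is finite and $\mathit{val}$ equals $x_\eta$ at its leaf. So $\pi$ contains an edge $(u',w)$ with

$$\mathit{val}(u')>x_\eta\ge \mathit{val}(w).$$

By (1), $u'$ belongs to player 1. Since $2\eta+2\le2\xi$, $\pi$ is a play of $K^{2\eta+2}$. By Note 11 some play of $K^{2\eta+1}$ through $w$ has a payoff above $\mathit{val}(u')$, and thus above $\mathit{val}(w)$. This contradicts $B(\eta)$.

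For $B(\xi)$ suppose that $\mathit{val}(u)\le x_\xi$. By $A(\xi)$ no play of $K^{2\xi}$ through $u$ has a payoff below $\mathit{val}(u)$. So by Note 11, applied to player 2, no play of $K^{2\xi+1}$ through $u$ has a payoff above $\mathit{val}(u)$.

The lemma follows by applying $A(a)$ and $B(a)$ to the root. □

We can now prove the main result.

**Theorem 13.** *Let $X\subseteq\mathbb R$ and $v\in X$, let $\rho$ be an ordinal, and put $\alpha:=\min(\rho,\mu(X,v))$. Consider the well-founded zero-sum games with an SPE, payoffs in $X$, value $v$ and rank at most $\rho$.*

(i) *Each of them is faithfully solvable in $\alpha$ rounds.*

(ii) *One of them, which has a unique SPE, is not solvable in fewer than $\alpha$ rounds.*

**Proof.** Exchanging the players replaces $X$ and $v$ by $-X$ and $-v$, and exchanges $a$ and $b$. So we can assume that $a\le b$.

(i) By Theorem 9(i), $\rho$ rounds suffice. If $a<b$, then $2a+1$ rounds suffice by Lemmas 10 and 12. If $a=b<\infty$, then by Lemma 12 and its counterpart for player 2 no play of $K^{2a}$ has a payoff below or above $v$. So $2a$ rounds suffice.

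(ii) By Note 4 and Lemma 8 it is enough to label $W_\alpha$ by elements of $X$ so that the root has the label $v$ and (S3) holds. We label the remaining nodes as follows.

*Nodes of player 2.* If $a=\infty$, fix a sequence $v>l_1>l_2>\cdots$ in $X$ and label a node at depth $d$ by $l_d$. Otherwise let $(x_\xi)_{\xi<a}$ be the increasing enumeration of the elements of $X$ below $v$, and label a node of index $2\xi+1$ by $x_\xi$. This is well-defined, since $2\xi+1<\alpha\le2a+1$ implies $\xi<a$.

*Nodes of player 1.* If $b=\infty$, fix a sequence $v<h_1<h_2<\cdots$ in $X$ and label a node at depth $d$ by $h_d$. Otherwise let $(y_\xi)_{\xi<b}$ be the decreasing enumeration of the elements of $X$ above $v$, and label a node of index $2\xi$ by $y_\xi$. Both for $a=b$ and for $a<b$ we have $\mu(X,v)\le2b$, so $2\xi<\alpha$ implies $\xi<b$.

Along each path the depths increase and the indices decrease. So after the root the labels of the nodes of player 2 are below $v$ and strictly decrease, while those of player 1 are above $v$ and strictly increase. This yields (S3). □

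**Corollary 14.** *Let $X\subseteq\mathbb R$ and consider the well-founded zero-sum games with an SPE and payoffs in $X$.*

(i) *If no subset of $X$ is order-isomorphic to $\mathbb Z$, then for some countable ordinal $\alpha$ all of them are faithfully solvable in $\alpha$ rounds.*

(ii) *Otherwise for each ordinal $\alpha$ one of them is not solvable in $\alpha$ rounds.*

**Proof.** The set $X$ has a subset order-isomorphic to $\mathbb Z$ iff $a=b=\infty$ for some $v\in X$. So (ii) follows by Theorem 13(ii).

In case (i), $X$ is the union of the set of $v$ with $a<\infty$ and the set of $v$ with $b<\infty$. The first is well-ordered by $<$ and the second by $>$. Such sets of reals are countable. Hence $X$ is countable, each $\mu(X,v)$ is a countable ordinal, and so is their supremum. □

**Example 15.** The table lists the exact worst-case number of rounds when the rank is not restricted.

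| Payoffs $X$ | Value | Rounds |
|---|---|---|
| $n$ elements | a median of $X$ | $n-1$ |
| $\{0,1,2,\dots\}$ | $v$ | $2v+1$ |
| $\{0\}\cup\{\pm 1/n\mid n\ge1\}$ | $0$ | $\omega$ |
| $\{-1/n\mid n\ge1\}\cup[0,\infty)$ | $0$ | $\omega+1$ |
| $\{\pm(1-1/n)\mid n\ge1\}$ | $0$ | no ordinal bound |

The first row is Ewerhart's number. The third and the fifth show that bounded countable sets of payoffs can behave in entirely different ways. □

## 6 Games with infinite plays

### 6.1 A solvable class

We equip the set of plays with the usual topology, in which a basic open set consists of all plays through a given node. It is induced by a complete metric: two different plays with $n$ common nodes are at distance $2^{-n}$.

A payoff function $p$ with finitely many values is of ***Baire class one*** if each set $p^{-1}(x)$ is a countable union of closed sets. Each set of finite plays is such a union, and the set of infinite plays is closed. So the condition holds when all infinite plays have the same payoff, as in chess with infinite play counted as a draw.

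**Theorem 16.** *Let $G$ be a zero-sum game with an SPE, finitely many outcomes and a payoff function of Baire class one. Then $G$ is faithfully solvable in $\gamma$ rounds for some ordinal $\gamma$. If the game tree is countable, then $\gamma$ can be chosen countable.*

**Proof.** Let $O^\gamma(u)$ be the set of payoffs of the plays of $K^\gamma$ through $u$. The sets $\{(u,x)\mid x\in O^\gamma(u)\}$ decrease with $\gamma$. So for some $\gamma$, countable if the tree is countable, $O^\gamma(u)=O^{\gamma+1}(u)$ for all $u$. Denote this set by $O(u)$. Note 11 and (1) imply the following.

(a) $O(u)$ contains a number below $\mathit{val}(u)$ iff it contains one above $\mathit{val}(u)$.

(b) If $w$ is a child of $u$ and $O(w)=\{\mathit{val}(w)\}$, then $\mathit{val}(w)=\mathit{val}(u)$.

Call $u$ *unsettled* if $O(u)$ has at least two elements. By (a), $\mathit{val}(u)$ then lies strictly between the least and the greatest of them. Also by (a), if $O(u)$ has one element, then this element is $\mathit{val}(u)$. By Lemma 10 it suffices to show that there are no unsettled nodes.

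Suppose otherwise, and choose an unsettled node $u_0$ for which $O(u_0)$ has the fewest elements. Let $m<M$ be its least and greatest element, and let $U$ be the set of unsettled nodes of $T^{u_0}$. Then $O(u)=O(u_0)$ and $m<\mathit{val}(u)<M$ for all $u\in U$. Let $F$ be the closed set of plays that pass through $u_0$ and from then on stay in $U$.

Suppose that a play of $K^\gamma$ leaves $U$ along an edge $(u,w)$. Then $O(w)=\{\mathit{val}(w)\}$, so by (b) its payoff is $\mathit{val}(u)$, which differs from $m$ and $M$. Hence through each $u\in U$ there passes a play in $F$ with the payoff $m$ and a play in $F$ with the payoff $M$. So $F$ is non-empty and $p$ is not constant on any non-empty relatively open subset of $F$.

On the other hand, $F$ is covered by countably many closed sets on each of which $p$ is constant. By the Baire category theorem one of them contains a non-empty relatively open subset of $F$. This is a contradiction. □

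### 6.2 Counterexamples

We now show that neither assumption on the payoffs in Theorem 16 can be omitted, and that Ewerhart's bound does not carry over.

Say that a set $D$ of strategies of player $-i$ ***protects*** $s_i$ if the following holds. For each node $u$ of player $i$ allowed by $s_i$ and each child $y\ne s_i(u)$ of $u$, there is $\tau\in D$ such that $p_i(s_i,\tau)>p_i(t_i,\tau)$ for all $t_i$ that allow $y$. Note 3 and transfinite induction yield the following.

**Note 17.** If $D\subseteq H_{-i}$ protects $s_i$, then $s_i$ is not weakly dominated in $H$. Consequently, if for both $i$ the set $D_{-i}$ protects all elements of $D_i$, then no elimination sequence removes an element of $D_1$ or $D_2$.

In the ***naming game*** the players take turns, forever, to name one of the two players. If from some point on only player $i$ is named, then he wins and gets $1$, and his opponent gets $-1$. Otherwise both get $0$. A player who always names himself cannot lose in any subgame, so these two strategies form an SPE. Note that each player wins only countably many plays.

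**Theorem 18.** *In every elimination sequence of the naming game, every play is a play of each $H^\gamma$. So this SPE-invariant zero-sum game with three outcomes is not solvable in any number of rounds.*

**Proof.** Let $D_i$ consist of the strategies $s_i$ such that each node allowed by $s_i$ lies on a play allowed by $s_i$ and won by player $i$.

For a play $\pi$ let $\tau_i^\pi$ be the strategy of player $i$ that follows $\pi$ and names $i$ at all nodes off $\pi$. From any node allowed by $\tau_i^\pi$ the opponent can leave $\pi$, if this has not happened yet, and then name $i$ forever. So $\tau_i^\pi\in D_i$.

Take $s_i\in D_i$, a node $u$ of player $i$ allowed by it, and a child $y\ne s_i(u)$. Choose a play $\pi$ through $u$ allowed by $s_i$ and won by player $i$. Then $s_i$ wins against $\tau_{-i}^\pi$. A strategy that allows $y$ leaves $\pi$, after which $\tau_{-i}^\pi$ always names $-i$, so this strategy does not win.

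Thus $D_{-i}$ protects $s_i$. By Note 17 no strategy $\tau_i^\pi$ is ever removed, and $(\tau_1^\pi,\tau_2^\pi)$ yields $\pi$. □

The remaining two games are ***stopping games***. The players alternate, beginning with player 1. At each turn the player either stops the game or appends a letter from a finite alphabet to the current word. Each stop by player 1 has a higher payoff than each stop by player 2. Consequently stopping everywhere is an SPE.

We call $y$ an ***exit*** from a play $\pi$ if $y$ is not on $\pi$ but its parent is.

**Theorem 19.** *For every infinite $X\subseteq\mathbb R$ there is a zero-sum game with an SPE and payoffs in $X$, in which all infinite plays have the same payoff, that is not solvable in any number of rounds.*

**Proof.** After possibly exchanging the players, $X$ contains a sequence $x_0<x_1<\cdots$. Consider the stopping game with three letters in which an infinite play has the payoff $x_0$, a stop by player 2 has the payoff $x_1$, and a stop by player 1 after $2n$ letters has the payoff $x_{n+2}$.

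Let $D_i$ consist of the strategies $s_i$ with the following property: each node $u$ allowed by $s_i$ at which $s_i$ continues lies on a play allowed by $s_i$ that gives player $i$ more than stopping at $u$.

*Observation.* For each play $\pi$, exit $y$ from $\pi$ and player $j$, some $\tau\in D_j$ allows $\pi$ and, if $j$ moves at $y$, stops at $y$.

For $j=1$ let $\tau$ follow $\pi$ and stop at all nodes off $\pi$. Whenever $\tau$ continues, player 2 can next leave $\pi$ by a letter, after which $\tau$ stops with a higher payoff. For $j=2$ let $\tau$ follow $\pi$, stop at $y$ if he moves there, and continue at all other nodes off $\pi$. Whenever $\tau$ continues, player 1 next has a letter that leads neither along $\pi$ nor to $y$. After it $\tau$ never stops, so it allows an infinite play. This proves the observation.

Take now $s_i\in D_i$, a node $u$ of player $i$ allowed by it, and a child $y\ne s_i(u)$. If $s_i$ continues at $u$, let $\pi$ be the play provided by the definition of $D_i$. Otherwise let $\pi$ be the play that stops at $u$. Let $\tau\in D_{-i}$ be given by the observation, so that $(s_i,\tau)$ yields $\pi$.

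Against $\tau$ a strategy that allows $y$ either stops at $u$ while $s_i$ continues, or meets a stop of the opponent at $y$. In both cases player $i$ gets less than in $\pi$. So $D_{-i}$ protects $s_i$. By Note 17 and the observation all plays survive every elimination sequence. □

**Theorem 20.** *For every natural number $N$ there is a zero-sum game with an SPE, four outcomes and a payoff function of Baire class one that is not solvable in $N$ rounds.*

**Proof.** Consider the stopping game with six letters, three of which name player 1 and three player 2. A *change* in a word is a pair of consecutive letters that name different players. A player who stops gets $1$. An infinite play with at most $2N$ changes is *won* by the player who is eventually named, and he gets $2$. In all other infinite plays player 1 gets $1$.

For each $n$ and $i$, the plays won by player $i$ in which only $i$ is named after the $n$th letter form a closed set. So do the infinite plays with more than $2N$ changes among the first $n$ letters. Hence the payoff function is of Baire class one.

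For $m\le2N$ let $D_i^m$ consist of the strategies $s_i$ with the following property: each node allowed by $s_i$ at which $s_i$ continues lies on a play that is allowed by $s_i$, is won by player $i$ and has at most $m$ changes. These sets increase with $m$.

*Observation.* Let $\pi$ be an infinite play with at most $m$ changes, where $m<2N$, and let $y$ be an exit from $\pi$. Then for each player $j$ some $\tau\in D_j^{m+1}$ allows $\pi$ and, if $j$ moves at $y$, stops at $y$.

Indeed, at each node of player $-j$ on $\pi$ select a letter that names $j$ and leads neither along $\pi$ nor to $y$. Extend the resulting word by infinitely many letters that name $j$. These side plays avoid $y$, have at most $m+1$ changes and are won by player $j$. Each node of $\pi$ lies on one of them. So it suffices to let $\tau$ follow $\pi$ and the side plays, and stop elsewhere.

We claim that for $m+2\le2N$ the set $D_{-i}^{m+2}$ protects each $s_i\in D_i^m$. Take a node $u$ of player $i$ allowed by $s_i$ and a child $y\ne s_i(u)$.

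*Case 1.* $s_i$ continues at $u$. Apply the observation to the play through $u$ provided by the definition of $D_i^m$. Against the resulting $\tau\in D_{-i}^{m+1}$ the strategy $s_i$ gets $2$, while a strategy that allows $y$ gets at most $1$.

*Case 2.* $s_i$ stops at $u$. If the word $u$ has at least two letters, then $s_i$ continues at its grandparent, so its parent has at most $m$ changes. Hence $u$ has at most $m+1$ changes, which also holds for shorter words. Extend $u$ without further changes to an infinite play that avoids $y$, and apply the observation. Against the resulting $\tau\in D_{-i}^{m+2}$ the strategy $s_i$ gets $1$, while a strategy that allows $y$ gets $-1$.

By Note 17 and induction on $n$, in every elimination sequence $D_i^{2N-2n}\subseteq H_i^n$ for all $n\le N$. So $H^N$ includes $D_1^0$ and $D_2^0$.

These two sets contain the strategies that always stop. The set $D_1^0$ also contains a strategy that follows one infinite word naming only player 1 and stops off this word. Against the strategy of player 2 that always stops, these two strategies of player 1 yield $1$ and $-1$. So $H^N$ is not trivial. □

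We do not know whether some game that satisfies the assumptions of Theorem 16 needs infinitely many rounds under every order of elimination.
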